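# Learned Cardinality Estimation below the $\sqrt n$ Barrier: Sharp Space Thresholds and the Cost of Small Distribution Shift

Claude

*Autonomous unpublished manuscript*

## Abstract

A model of the data distribution estimates the cardinality of any range query on $n$ records to within about $\sqrt n$, in any dimension $d$. The existing learned guarantee for smaller errors needs space exponential in $d$. We ask what it costs to improve the error by a constant factor, and whether the improvement survives distribution shift. For independent attributes we answer both questions with matching upper and lower bounds. Without shift, there are explicit constants $\eta_1>\eta_2>\cdots$ such that, for large $n$, error $\eta\sqrt n$ with $\eta_{k+1}<\eta<\eta_k$ takes $\Theta((d\log d)^k)$ bits. Under a total variation shift of $\Delta/\sqrt n$, with $\Delta$ at most a small constant, the exponent of $d$ becomes $\Theta(1+\Delta^{1/(2k)}\sqrt{\log d/\log\log d})$. Hence a shift that moves every expected answer by only $o(\sqrt n)$ can raise the required model size from polynomial to superpolynomial, even if the model is retrained on all of the shifted data.

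## 1 Introduction

Learned cardinality estimators answer counting queries from a small model instead of the database. Zeighami and Shahabi (2024a) analyze them through *distribution learnability*. Their Theorem 4.3 shows that an expected error $\epsilon=\Omega(\sqrt n)$ needs no more space than a model of the data distribution. For distributions that are easy to evaluate, this space is constant. They also observe that a distribution shift $\delta\le1/\sqrt n$ is harmless in this regime, because its effect is no larger than the sampling noise.

Below $\sqrt n$, the estimator must also remember how the dataset deviates from its distribution. Their construction for this regime (Lemma D.1) stores a grid with $(4d^2n/\epsilon^2)^d$ cells, and it does not address shift. This leaves a natural question:

> *How much space does it take to beat a perfect model of the distribution by a constant factor, and is a shift below the sampling noise still harmless?*

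We show that without shift the cost is polynomial in $d$, with an exponent that jumps at sharp error thresholds. We then show that small shifts are no longer harmless, and we determine how much shift each accuracy level tolerates. To our knowledge, neither phenomenon was known. Appendix A discusses the closest work.

| Error $\epsilon/\sqrt n$ | Bits without shift | Size stays polynomial iff $\delta\sqrt n$ is | Bits if $\delta\sqrt n$ is a small constant |
|---|---|---|---|
| above 0.399 | $0$ | n/a | $0$ |
| 0.255 to 0.399 | $\Theta(d\log d)$ | $O(\Lambda^{-1})$ | $d^{\Theta(\sqrt\Lambda)}$ |
| 0.168 to 0.255 | $\Theta((d\log d)^2)$ | $O(\Lambda^{-2})$ | $d^{\Theta(\sqrt\Lambda)}$ |
| 0.113 to 0.168 | $\Theta((d\log d)^3)$ | $O(\Lambda^{-3})$ | $d^{\Theta(\sqrt\Lambda)}$ |
| $\eta_{k+1}$ to $\eta_k$ | $\Theta((d\log d)^k)$ | $O(\Lambda^{-k})$ | $d^{\Theta(\sqrt\Lambda)}$ |

*Table 1. Results for independent attributes, with $n\ge d^{\sqrt\Lambda}$ and $\delta\sqrt n$ at most a small constant. Here $\Lambda=\ln d/\ln\ln d$. The numerical thresholds are rounded.*

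### 1.1 Summary of Results

**Space Thresholds.** Theorem 4.1 shows that the optimal size is a staircase in the error. Each step costs a factor of $d\log d$ and roughly halves the squared error. The $k$-th step is attained by $k$-way histograms with $O(\log d)$ geometrically spaced buckets per attribute. No model of any architecture improves on their size by more than a constant factor. If $n\le d^{k-1}$, the same accuracy takes $\Theta(nd)$ bits, a constant number for each entry of the table.

**Bounded Densities.** Corollary 4.2 gives the same bounds for correlated attributes whose joint density is bounded above and below, with the thresholds scaled by constants.

**Distribution Shift.** Theorem 4.3 determines the exponent of the optimal size, up to a constant factor, for every shift from zero to a small multiple of $1/\sqrt n$. The lower bound allows unlimited computation on the final dataset, so retraining does not avoid it.

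## 2 Preliminaries

### 2.1 Problem Setting

**Setup.** A dataset $D=(X_1,\dots,X_n)$ consists of records in $[0,1]^d$. A query $q$ is an axis-parallel box with indicator $1_q$. Its cardinality is $c_D(q)=\sum_t1_q(X_t)$.

**Data Distribution and Distribution Shift.** We are given a reference distribution $\chi$. The records are independent, with $X_t\sim\chi_t$. The data has *shift $\delta$* if $\|\chi_t-\chi\|_{TV}\le\delta$ for all $t$. When $\chi=\chi_1$, this agrees with the pairwise definition of Zeighami and Shahabi (2024a) up to a factor of two.

**Problem Definition.** An estimator of size $s$ consists of a training map $D\mapsto W\in\{0,1\}^s$ and an inference map $(W,q)\mapsto\hat c(q)$. Both may depend on $\chi,n,d,\epsilon,\delta$ and on shared randomness, free of charge. The estimator has error $\epsilon$ if
$$\mathbb E|\hat c(q)-c_D(q)|\le\epsilon$$
for every query $q$ and all $\chi_1,\dots,\chi_n$ with shift $\delta$. We write $\Sigma_\chi(n,\epsilon,\delta)$ for the smallest possible size. Our constructions use randomness only during training.

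### 2.2 Learned Estimators and Sampling Noise

We say that $\chi$ has *independent attributes* if it is a product distribution with continuous, strictly increasing marginal c.d.f.s. These c.d.f.s map boxes to boxes, so we may then assume that $\chi$ is the uniform distribution $U$. Norms and inner products are those of $L_2(U)$ unless marked otherwise. Let
$$\mathbb G_Df=\frac1{\sqrt n}\sum_{t=1}^n\big(f(X_t)-\mathbb E_Uf\big).$$
Estimating $c_D(q)$ with error $\eta\sqrt n$ is the same as estimating $\mathbb G_D1_q$ with error $\eta$.

Let $f^{\le k}$ be the projection of $f$ onto the span of all functions of at most $k$ attributes. Define $f^{=k}$, $f^{<k}$, $f^{\ge k}$ and $f^{>k}$ accordingly (Hoeffding, 1948). For a box with sides $I_i$ of lengths $p_i$, this decomposition is
$$1_q(x)=\sum_{S\subseteq[d]}\ \prod_{i\notin S}p_i\prod_{i\in S}\big(1_{I_i}(x_i)-p_i\big).\tag{1}$$
The terms are orthogonal, and the term for $S$ has degree $|S|$.

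## 3 Analysis through Low-Degree Statistics

Our analysis has two parts. The first measures how much of a query low-degree statistics explain. The second shows that a small model can retain little else.

### 3.1 The Approximation Problem

**Definition 3.1.** For $k\ge1$, let
$$v_k=\max_{\lambda>0}\ e^{-\lambda}\,\mathbb P[\mathrm{Poisson}(\lambda)\ge k],\qquad \eta_k=\sqrt{2v_k/\pi}.$$

The sequence is strictly decreasing, and $\eta_1=1/\sqrt{2\pi}$.

**Lemma 3.2.** *Every box in every dimension satisfies $\|1_q^{\ge k}\|^2\le v_k$. If $q$ has $w$ sides of length $e^{-\lambda/w}$ and all other sides of length one, then $\|1_q^{=j}\|^2\to e^{-2\lambda}\lambda^j/j!$ as $w\to\infty$. Moreover, $2^{-k}/(e\sqrt k)\le v_k\le2^{-k}$.*

Thus the hardest queries consist of many weak predicates. Storing all statistics of degree at most $k$ leaves a nearly Gaussian error of variance at most $v_{k+1}$, whose mean absolute value is at most about $\eta_{k+1}$.

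### 3.2 The Compression Problem

We use two limits on arbitrary models. Appendix C states them formally.

**Lemma 3.3 (Informal).** *If a sum of small independent contributions is spread over many more than $s$ directions, then an $s$-bit model predicts it essentially no better than its mean does.*

**Lemma 3.4 (Informal).** *If the data distribution is perturbed in a random one of many nearly orthogonal directions, then the law of a small model barely changes.*

Lemma 3.3 gives the staircase. To see the role of shift, consider a record that violates $j$ predicates of a query. It affects the true count by at most one, but it affects the degree-$k$ estimate by about $j^k$. Records with $j$ of order $\Lambda$ are common enough in clean data that training cannot identify a small excess of them. A shift can therefore be amplified by a factor of about $\Lambda^k$. Lemma 3.4 lets us prove that every small model suffers from this effect.

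## 4 Results

Throughout this section, $n$ and $d$ exceed a constant. This constant and all implied constants depend only on the parameters that are declared fixed.

### 4.1 Cardinality Estimation without Shift

**Theorem 4.1.** *Let $\chi$ have independent attributes. Fix $k\ge1$, $\eta\in(\eta_{k+1},\eta_k)$ and $\beta\in(0,1]$. Then*
$$\Omega\big(\min\{nd,\,d^k\}\big)\le\Sigma_\chi(n,\eta\sqrt n,0)\le O\big(\min\{nd,\,(d\log d)^k\}\big).$$
*If $n\ge d^{k-1+\beta}$, then $\Sigma_\chi(n,\eta\sqrt n,0)=\Theta((d\log d)^k)$.*

*The upper bounds need only $\eta>\eta_{k+1}$, and the lower bounds need only $\eta<\eta_k$. For fixed $\eta>\eta_1$, no bits are needed.*

The estimator is computed from $k$-way histograms on a fixed grid. It can therefore be maintained under insertions with $O((d\log d)^k)$ counters and $\binom dk$ increments per record, without revisiting old records.

**Corollary 4.2.** *Fix $0<\rho_1\le\rho_2$, and let $\chi$ have a density between $\rho_1$ and $\rho_2$. The upper bounds of Theorem 4.1 hold for every fixed $\eta>\sqrt{\rho_2}\,\eta_{k+1}$. The lower bounds hold for every fixed $\eta<\sqrt{\rho_1}\,\eta_k$.*

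By Lemma 3.2, for large $n$ the exponent of $d$ is $(2+o(1))\log_2(1/\eta)$ as $\eta\to0$, throughout this class.

### 4.2 Cardinality Estimation under Shift

**Theorem 4.3.** *Let $\chi$ have independent attributes. Fix $k\ge1$ and $\eta\in(\eta_{k+1},\eta_k)$. There is $\Delta_0>0$ such that, uniformly over $0\le\Delta\le\Delta_0$,*
$$\log_d\Sigma_\chi\big(n,\ \eta\sqrt n,\ \Delta/\sqrt n\big)=\Theta\Big(1+\min\big\{\log_dn,\ \Delta^{1/(2k)}\sqrt\Lambda\big\}\Big).$$
*Moreover, there is $c>0$ such that the size remains $\Theta((d\log d)^k)$ if $\Delta\le c\Lambda^{-k}$ and $n\ge d^{6k+6}$.*

For example, take $\epsilon=0.3\sqrt n$ and $n\ge d^{\sqrt\Lambda}$. Without shift, $\Theta(d\log d)$ bits are necessary and sufficient. A shift with $\Delta=\Lambda^{-1/2}$ changes every expected cardinality by $o(\epsilon)$, yet it raises the optimal size to $d^{\Theta(\Lambda^{1/4})}$. The hard instances are i.i.d. from a single distribution close to $\chi$, so the effect does not require drift over time.

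## 5 Conclusion and Future Work

Below the $\sqrt n$ barrier, the space needed for cardinality estimation rises in polynomial steps at explicit thresholds. The index of the step also determines how much distribution shift a polynomial-size model can tolerate.

Several questions remain. We do not treat $\eta=\eta_k$, and Theorem 4.1 leaves a gap of $\log^kd$ when $n$ exceeds $d^{k-1}$ by a subpolynomial factor. Theorem 4.3 is asymptotic in a slowly growing quantity, and its training procedure uses exhaustive search. Efficient training under shift and strongly correlated reference distributions are natural next targets.

## A Related Work

Zeighami and Shahabi (2024b) and Wei and Yi (2018) bound the size of range counting summaries on worst-case datasets. In high dimensions, Liberty et al. (2016) show that sampling is essentially optimal for worst-case itemset frequencies, and Chierichetti et al. (2026) give a simpler proof for constant accuracy. At error of order $\sqrt n$, such a sample contains a constant fraction of the table.

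The closest lower bounds are the reconstruction arguments of Kasiviswanathan et al. (2010) and De (2012), on which Liberty et al. build. They recover columns of a random table from marginals whose noise is sufficiently far below $\sqrt n$. We borrow their idea of conditioning on some columns so that counts become linear in the others. Those arguments do not locate the thresholds, give the $\log^kd$ factor, or address shift. Quantization of the Brownian sheet is the Gaussian analogue of our problem (Luschgy and Pagès, 2004; Bilyk et al., 2026). That work fixes $d$ and lets the error vanish.

Our analysis of shift uses several established ideas:

- polynomial approximation of conjunctions (Linial and Nisan, 1990; Nisan and Szegedy, 1994);
- moment matching in a hidden direction (Diakonikolas et al., 2017);
- minimum distance estimation (Donoho and Liu, 1988);
- the local minimax argument (Hájek, 1972).

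Lemma C.2 is in the spirit of the communication bounds of Dagan and Shamir (2018) for uncorrelated likelihood ratios. We need perturbations much larger than their theorem allows, so we give a separate proof.

## B Tools and Conventions

We write $G$ for a standard Gaussian and $C$ for a constant that may change between occurrences. We drop the subscript of $\mathbb G_D$ when the dataset is clear. We use four published results.

**(T1) Normal approximation** (Chen et al., 2011). Let $\xi_i$ be independent and centered with total variance $\sigma^2$, and let $h$ be 1-Lipschitz. Then
$$\Big|\mathbb Eh\Big(\sum_i\xi_i\Big)-\mathbb Eh(\sigma G)\Big|\le C\sigma^{-2}\sum_i\mathbb E|\xi_i|^3.$$
The left side is also at most $2\sigma$. By Cauchy–Schwarz, it is therefore at most $C(\sum_i\mathbb E\xi_i^4)^{1/4}$.

**(T2) Convex concentration** (Talagrand, 1995; vector form in Meckes, 2004). A convex $L$-Lipschitz function of independent random vectors, each with support of Euclidean diameter at most 2, is sub-Gaussian about its mean with parameter $CL$. Hence the largest of $2^s$ such deviations has expectation at most $CL\sqrt{s+1}$.

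**(T3) Freedman's inequality** (1975). Let a martingale start at zero, with increments bounded by $b$ and predictable quadratic variation $V$. Then $\mathbb P[M_n\ge x,\ V\le v]\le\exp(-x^2/(2v+2bx/3))$.

**(T4) Markov's polynomial inequality.** If $\deg P\le K$ and $|P|\le M$ on $[0,z]$, then $|P'|\le2K^2M/z$ on $[0,z]$. Iterating gives $|P^{(j)}(0)|\le M(2K^2/z)^j$.

We also need a simple encoding.

**Lemma B.1.** *Fix $\gamma\in(0,1)$, and let $y\in\mathbb R^R$ be random with $\mathbb E|y|\le4\sqrt R$. There is an $O(R)$-bit encoding that reports overflow with probability at most $\gamma^2$. Otherwise it gives $\hat y$ with $\mathbb E[\,|a\cdot(\hat y-y)|\mid y\,]\le\gamma|a|$ for every $a$.*

*Proof.* Report overflow if $|y|>4\sqrt R/\gamma^2$. Otherwise round the coordinates independently and without bias to adjacent multiples of $\gamma$. The variance of $a\cdot(\hat y-y)$ is at most $\gamma^2|a|^2$. The integer vector $\hat y/\gamma$ has $\ell_1$ norm $O(R)$, so it can be written in signed unary. ∎

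## C Formal Compression Lemmas

Let $q$ be a random element of a finite set, and let $q'$ be an independent copy. Let $H$ be the space of real functions of $q$, with $\langle y,y'\rangle_H=\mathbb E_q\,y(q)y'(q)$.

**Lemma C.1 (formal version of Lemma 3.3).** *Let $\xi_1,\dots,\xi_N$ be independent, bounded, centered random elements of $H$. Put $Y=\sum_i\xi_i$, $\sigma(q)^2=\mathbb EY(q)^2$, and*
$$\kappa=\sum_{i,j}\mathbb E\langle\xi_i,\xi_j\rangle_H^2,\qquad\tau=\mathbb E_q\sum_i\mathbb E\,\xi_i(q)^4.$$
*For $a\in\{0,1\}^s$, let the functions $h_{a,q}:\mathbb R\to\mathbb R$ be convex and 1-Lipschitz. For every integer $r\ge1$,*
$$\mathbb E\min_a\mathbb E_q\,h_{a,q}(Y(q))\ \ge\ \min_a\mathbb E_{q,G}\,h_{a,q}(\sigma(q)G)-C\Big(\sqrt r\,((s+1)\kappa)^{1/4}+\tau^{1/4}+\frac{\|\sigma\|_H}{\sqrt r}\Big).$$

*Proof.* Draw a pool of $r$ independent copies $\xi_{i,1},\dots,\xi_{i,r}$ of each $\xi_i$. Then select one copy of each, uniformly and independently. The sum of the selected copies has the law of $Y$. Write it as $Ae$, where $A:\mathbb R^{Nr}\to H$ has the pool as its columns and $e$ consists of $N$ independent random standard basis vectors of $\mathbb R^r$.

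The sum of the fourth powers of the singular values of $A$ is $\|A\|_4^4=\sum\langle\xi_{i,j},\xi_{i',j'}\rangle_H^2$. Its expectation is at most $r^2\kappa$, since terms with $i=i'$ have mean at most $\mathbb E\|\xi_i\|_H^4$.

**Selection.** Fix the pool and put $\bar e=\mathbb Ee$. Split $A=A_1+A_2$, where $A_1$ carries the $s+1$ largest singular values. Then
$$\|A_1\|_F\le(s+1)^{1/4}\|A\|_4,\qquad\|A_2\|_{op}\le(s+1)^{-1/4}\|A\|_4.$$
The function $F_a(y)=\mathbb E_qh_{a,q}(y(q))$ is convex and 1-Lipschitz on $H$. Replacing $Ae$ by $A_1\bar e+A_2e$ changes every $F_a$ by at most $\|A_1(e-\bar e)\|_H$. This has mean at most $\|A_1\|_F$, because $\mathrm{Cov}(e)\preceq I$. Applying (T2) after the replacement, and then undoing it, gives
$$\mathbb E_e\min_aF_a(Ae)\ge\min_a\mathbb E_eF_a(Ae)-C(s+1)^{1/4}\|A\|_4.\tag{2}$$

**Pool.** Fix $q$, and put $\tau_q=\sum_i\mathbb E\xi_i(q)^4$ and $\bar\xi_i=\frac1r\sum_j\xi_{i,j}(q)$. Given the pool, $(Ae)(q)$ is a sum of independent terms with mean and variance
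$$\hat\mu=\sum_i\bar\xi_i,\qquad\hat\sigma^2=\frac1r\sum_{i,j}\xi_{i,j}(q)^2-\sum_i\bar\xi_i^2.$$
We have $\mathbb E\hat\mu^2=\mathbb E\sum_i\bar\xi_i^2=\sigma(q)^2/r$. The first term of $\hat\sigma^2$ has mean $\sigma(q)^2$ and variance at most $\tau_q$. Hence $\mathbb E|\hat\sigma-\sigma(q)|\le\tau_q^{1/4}+\sigma(q)/\sqrt r$. The conditional fourth central moments of the terms have expected sum at most $16\tau_q$.

By (T1), the 1-Wasserstein distance between the conditional law of $(Ae)(q)$ and that of $\sigma(q)G$ has mean at most $C(\tau_q^{1/4}+\sigma(q)/\sqrt r)$. This distance does not depend on $a$. Substitute into (2), and average over $q$ and the pool. ∎

**Lemma C.2 (formal version of Lemma 3.4).** *Let $\mathbb E_Uh_q=0$ and $|h_q|\le b\sqrt n$, where $b\le1$. Let $P_q$ have density $1+h_q/\sqrt n$, and put*
$$\zeta=\mathbb E_{q,q'}\Big[|\langle h_q,h_{q'}\rangle|\,e^{|\langle h_q,h_{q'}\rangle|}\Big].$$
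*Let $W$ be any $s$-bit function of $n$ records. The total variation distance between the laws of $W$ under $P_q^n$ and $U^n$, averaged over $q$, tends to zero uniformly as $(s+1)(\sqrt\zeta+b)\to0$.*

*Proof.* Work under $U^n$. Put $L_{q,t}=\prod_{j\le t}(1+h_q(X_j)/\sqrt n)$ and $m_t=\mathbb E_qL_{q,t}$. Then
$$\mathbb E\,L_{q,t}L_{q',t}=(1+\langle h_q,h_{q'}\rangle/n)^t\le e^{|\langle h_q,h_{q'}\rangle|}.$$
So the martingale $m_t$ has mean one and $\mathrm{Var}(m_n)\le\zeta$. By the maximal inequality, $\mathbb P[\max_tm_t>2]\le\zeta$.

For suitable $\phi(a,q)\in\{0,1\}$, the average distance equals $\mathbb EM_n^W$, where
$$M_t^a=\mathbb E_q\,\phi(a,q)(L_{q,t}-1).$$
For each fixed $a$ this is a martingale. Its increments are $n^{-1/2}\,\mathbb E_q\phi(a,q)L_{q,t-1}h_q(X_t)$, which are bounded by $bm_{t-1}$. Its predictable quadratic variation is at most
$$V=\frac1n\sum_t\mathbb E_{q,q'}L_{q,t-1}L_{q',t-1}|\langle h_q,h_{q'}\rangle|.$$
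The variable $V$ does not depend on $a$, and $\mathbb EV\le\zeta$.

Stop the martingales when $m_t$ first exceeds 2. By (T3) and a union bound,
$$\mathbb P[\max_aM_n^a\ge x]\le\zeta+\sqrt\zeta+2^s\exp\Big(-\frac{x^2}{2\sqrt\zeta+2bx}\Big).$$
This tends to zero for every fixed $x>0$. Since $M_n^W\le m_n$ and $\mathbb Em_n^2\le1+\zeta$, Cauchy–Schwarz gives $\mathbb EM_n^W\le x+o(1)$. ∎

## D Proofs

### D.1 Proof of Lemma 3.2

Let $Z$ be the number of attributes in which a uniform record violates $q$. By (1),
$$\|1_q^{=j}\|^2=\sum_{|S|=j}\prod_{i\notin S}p_i^2\prod_{i\in S}p_i(1-p_i)=\Big(\prod_ip_i\Big)\mathbb P[Z=j].$$
We may assume $p_i=e^{-\lambda_i}>0$. Put $\lambda=\sum_i\lambda_i$. The $i$-th violation indicator has the law of $\min\{1,\mathrm{Poisson}(\lambda_i)\}$, so $Z$ is stochastically dominated by $\mathrm{Poisson}(\lambda)$. This proves the first claim. The second is the Poisson limit of the binomial distribution.

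Finally, $\mathbb E\,2^{\mathrm{Poisson}(\lambda)}=e^\lambda$ gives $v_k\le2^{-k}$. Taking $\lambda=k/2$ gives $v_k\ge e^{-k}(k/2)^k/k!\ge2^{-k}/(e\sqrt k)$. ∎

### D.2 Proof of Theorem 4.1

#### D.2.1 Upper Bound

Fix a small $\gamma>0$.

**Grid.** Let $\mathcal P$ consist of 0 and the numbers $(1+\gamma^2)^{-j}$, $j=0,1,\dots$, up to the first one below $\gamma^2/d$. Cut $[0,1]$ at $\mathcal P\cup(1-\mathcal P)$ into $O(\log d)$ cells.

Given $q=\prod_i[a_i,1-b_i]$, round $a_i$ and $b_i$ down to $\mathcal P$. Up to boundaries, this gives a product of unions of cells $\bar q\supseteq q$. Its side lengths satisfy $\bar p_i-p_i\le\gamma^2(1-\bar p_i)+2\gamma^2/d$. Therefore
$$\|1_{\bar q}-1_q\|^2\le\sum_i(\bar p_i-p_i)\prod_{j\ne i}\bar p_j\le3\gamma^2,\tag{3}$$
since $\sum_i(1-\bar p_i)\prod_{j\ne i}\bar p_j$ is the probability of exactly one violation.

Let $\mathcal V_K$ be the span of the functions that depend only on the cells of at most $K$ attributes. Its dimension is at most $(Cd\log d)^K$.

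**Construction.** If $U(\bar q)<\gamma^2$, put $f_q=0$. Otherwise put $f_q=1_{\bar q}^{\le k}\in\mathcal V_k$. Let $y(D)$ list $\mathbb G_D\phi$ over an orthonormal basis $\phi$ of $\mathcal V_k$, and encode it by Lemma B.1. This takes $O((d\log d)^k)$ bits. Answer with the resulting estimate of $\mathbb Gf_q$, or with 0 on overflow.

**Accuracy.** Suppose $U(\bar q)\ge\gamma^2$, and let $Z_q$ count the violated sides of $\bar q$. Then $\mathbb EZ_q\le\lambda_0:=2\ln(1/\gamma)$. A union bound and (1) give
$$\mathbb P[Z_q\ge j]\le\lambda_0^j/j!,\qquad|f_q|\le(1+\lambda_0+Z_q)^k.\tag{4}$$
So $1_{\bar q}-f_q$ has a bounded fourth moment. By Lemma 3.2 and (T1), $\mathbb E|\mathbb G(1_{\bar q}-f_q)|\le\eta_{k+1}+O(n^{-1/4})$. If $U(\bar q)<\gamma^2$, the same expectation is at most $\gamma$. Together with (3), for large $n$,
$$\mathbb E|\mathbb G(1_q-f_q)|\le\eta_{k+1}+4\gamma.\tag{5}$$
Rounding adds at most $\gamma$. Overflow adds at most $\gamma$, by Cauchy–Schwarz. The total is below $\eta$ for small $\gamma$. For $k=0$ we have $\mathbb Gf_q=0$, so nothing is stored.

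**Small Tables.** Alternatively, store the cell of every entry and answer $\mathbb G1_{\bar q}$. The cell of $x$ is determined by the integer parts of $\log_{1+\gamma^2}(1/x)$ and $\log_{1+\gamma^2}(1/(1-x))$. Both have constant mean. Their unary encodings therefore fit in $O(nd)$ bits except with probability $\gamma^2$, in which case we answer 0. By (3), the error is at most $3\gamma$. ∎

#### D.2.2 Lower Bound

We prove that if $\eta<\eta_k$ and $L\ge1$ is an integer with $2^L\le d^{1/3}$, then the size $s$ of any estimator satisfies
$$s+(dL)^{k-1}\ge c\,\min\{(dL)^k,\ nd\,2^{-L}\}.\tag{6}$$
Let $\gamma=(\eta_k-\eta)/5$, let $\lambda$ attain $v_k$, and let $m\ge\lambda$ be a large constant integer.

**Queries.** Form $m$ disjoint blocks of $d_0=\lfloor d/m\rfloor$ attributes. Independently in each block $b$, choose $w_b$ uniformly from $\{1,2,4,\dots,2^{L-1}\}$, and then a uniform subset $T_b$ of the block of size $w_b$. The query requires
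$$x_i\ge\alpha_b:=1-e^{-\lambda/(mw_b)}\quad\text{for all }i\in T_b.$$
Each block's condition holds with probability $p=e^{-\lambda/m}$. The degree-one part of its indicator is $\psi_b=\sum_ig_i$, summed over the block, where
$$g_i(q,x_i)=-(1-\alpha_b)^{w_b-1}\,1[i\in T_b]\,\big(1[x_i<\alpha_b]-\alpha_b\big).$$
Here $\|\psi_b\|^2=p^2w_b(e^{\lambda/(mw_b)}-1)$, which lies in $[p^2\lambda/m,1]$. Since $|g_i|\le1$, also $\mathbb E\psi_b^4\le4$.

For independent queries $q,q'$, we have $|\langle\psi_b,\psi_b'\rangle|\le|T_b\cap T_b'|/\max(w_b,w_b')$. Given the two sizes, $\mathbb E|T_b\cap T_b'|^2\le2w_bw_b'/d_0$, because $w_bw_b'\le d_0$. Hence
$$\Gamma:=\mathbb E_{q,q'}\langle\psi_b,\psi_b'\rangle^2\le\frac2{d_0}\,\mathbb E\,\frac{\min(w_b,w_b')}{\max(w_b,w_b')}\le\frac6{d_0L}.\tag{7}$$

**Removing Low Degrees.** In this proof let $f_q=\prod_b(p+\psi_b)$, which is an orthogonal projection of $1_q$. For large $m$,
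$$\|1_q-f_q\|^2\le e^{-\lambda}-e^{-2\lambda}(1+\lambda/m)^m\le\gamma^2,$$
$$\|f_q^{\ge k}\|^2\ge e^{-2\lambda}\sum_{j\ge k}\binom mj(\lambda/m)^j\ge(\sqrt{v_k}-\gamma)^2.$$
Every $f_q^{<k}$ is a polynomial of degree below $k$ in the same $dL$ threshold indicators. By Lemma B.1, an additional $O((dL)^{k-1})$ bits estimate $\mathbb Gf_q^{<k}$ with error $2\gamma$.

Subtract this estimate from the estimator's answer, and fix the randomness. We obtain a set $\mathcal C$ of $2^{s'}$ functions of $q$, where $s'=s+O((dL)^{k-1})$, such that
$$\mathbb E\min_{a\in\mathcal C}\mathbb E_q\big|\mathbb Gf_q^{\ge k}-a(q)\big|\le\eta+3\gamma.\tag{8}$$

**Replacing Blocks by Gaussians.** Group the terms of $f_q^{\ge k}$ by their last block:
$$f_q^{\ge k}=\sum_bu_b\psi_b,\qquad u_b=\sum_{S\subseteq[b-1],\ |S|\ge k-1}p^{m-|S|-1}\prod_{j\in S}\psi_j.$$
Put $\sigma_b(q)=\|u_b\|\|\psi_b\|$ and
$$\Phi_b=\mathbb E\min_{a\in\mathcal C}\mathbb E_{q,G}\Big|\sum_{j\le b}\mathbb G(u_j\psi_j)+\Big(\sum_{j>b}\sigma_j^2\Big)^{1/2}G-a(q)\Big|.$$
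Then $\Phi_m$ is the left side of (8). Since zero is a median of $G$, we have $\Phi_0\ge\eta_k-\gamma$.

To compare $\Phi_b$ with $\Phi_{b-1}$, condition on the data in the blocks before $b$. Apply Lemma C.1 to
$$\xi_{t,i}(q)=n^{-1/2}\,u_b(q,X_t)\,g_i(q,X_{t,i}),$$
where $t\in[n]$ and $i$ ranges over block $b$. The function $h_{a,q}(y)$ is the $G$-average of the absolute value in $\Phi_b$, with $y$ in place of $\mathbb G(u_b\psi_b)$. We bound the parameters of the lemma on average over the conditioning.

Since $u_b$ has a bounded fourth moment, $\mathbb E\tau=O(1/n)$. The conditional variance $\|\psi_b\|^2\frac1n\sum_tu_b(q,X_t)^2$ has mean $\sigma_b^2\le1$ and variance $O(1/n)$. Its square root is therefore within $O(n^{-1/4})$ of $\sigma_b$ in expectation.

For $\kappa$, independence of the query's blocks gives
$$\langle\xi_{t,i},\xi_{t',i'}\rangle_H^2=n^{-2}\,\langle u_b(X_t),u_b(X_{t'})\rangle_H^2\,\langle g_i(X_{t,i}),g_{i'}(X_{t',i'})\rangle_H^2.$$
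The last two factors depend on different attributes, so they are independent. Write each square as an average over $q,q'$, and integrate over the data first.

- If $t\ne t'$, the first factor has mean $\mathbb E_{q,q'}\langle u_b,u_b'\rangle^2\le4^m\Gamma^{k-1}$. The means of the second factor sum over $i,i'$ to $\Gamma$.
- If $t=t'$, the first factor has mean $O(1)$. In the second factor, the terms with $i\ne i'$ have the same means as before and sum to at most $\Gamma$. The terms with $i=i'$ sum to at most $2^L/d_0$, because $\|g_i(x_i)\|_H^2\le2^L/d_0$ and $\sum_i\mathbb E\|g_i\|_H^2\le1$.

By (7), $\mathbb E\kappa=O(\bar\kappa)$, where $\bar\kappa=(dL)^{-k}+2^L/(nd)$. Summing the $m$ comparisons and using Jensen's inequality,
$$\eta+3\gamma\ge\eta_k-\gamma-C\Big(\sqrt r\,((s'+1)\bar\kappa)^{1/4}+n^{-1/4}+r^{-1/2}\Big).$$
Take $r$ to be a large constant. For large $n$ this forces $(s'+1)\bar\kappa=\Omega(1)$, which is (6).

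**Choice of Parameters.** If $n\ge d^{k-1+\beta}$, take $L=\lfloor(\beta/4)\log_2d\rfloor$. Then $nd2^{-L}\ge(dL)^k$, so $s=\Omega((d\log d)^k)$.

For general $n$, take $L=1$. Since $\eta<\eta_j$ for all $j\le k$, there is one constant $c$ with $s+d^{j-1}\ge c\min\{d^j,nd\}$ for all these $j$. Choose the largest $j\le k$ with $d^{j-1}\le cnd/2$. For large $d$, this gives $s\ge\frac c2\min\{d^j,nd\}$. Either $j=k$ or $d^j>cnd/2$, so $s=\Omega(\min\{d^k,nd\})$. ∎

### D.3 Proof of Corollary 4.2

For the upper bounds, keep the functions $f_q$ of Section D.2.1. Center the sums at $\chi$, and use a basis that is orthonormal in $L_2(\chi)$. The expectation of any nonnegative function grows by a factor of at most $\rho_2$. The error is thus $\sqrt{\rho_2}\,\eta_{k+1}+O(\gamma)$, and the sizes change by constant factors.

For the lower bounds, write $\chi=\rho_1U+(1-\rho_1)\chi'$. Choose $\rho<\rho_1$ with $\eta<\sqrt\rho\,\eta_k$, and suppose we are given $n'=\lfloor\rho n\rfloor$ uniform records. Use shared randomness to draw $n$ mixture labels, conditioned on at least $n'$ of them selecting $U$. This event has probability $1-o(1)$. Place the given records at the first $n'$ such positions, and generate the others from shared randomness.

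Run the estimator for $\chi$, and subtract the known contribution of the generated records. This answers queries on the given records with error $(1+o(1))(\eta/\sqrt\rho)\sqrt{n'}$. Now apply Theorem 4.1, with $\beta/2$ in place of $\beta$. ∎

### D.4 Proof of Theorem 4.3

#### D.4.1 Upper Bound

Use the notation of Section D.2.1, with $\gamma=(\eta-\eta_{k+1})/20$. We will have $\Delta_0\le\gamma$. Couple $D$ with a uniform dataset $D^0$ so that the number $d_H(D,D^0)$ of differing records has mean at most $\Delta\sqrt n$.

Storing the cell of every entry with a fixed-length code takes $O(nd\log\log d)$ bits. Answering $\mathbb G_D1_{\bar q}$ then has error at most $2\gamma+2\Delta<\eta$. This gives the bound $O(1+\log_dn)$.

**Damping.** Let $z=\lceil5\Lambda\rceil$. Let $J$ be the least positive integer for which $a=z/J^2$ satisfies $(2a)^k\Delta\le\gamma$, and put $K=kJ$. Then
$$K=O(1+\Delta^{1/(2k)}\sqrt\Lambda).$$
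Either $J=1$ and $a=z$, or minimality gives $(8a)^k\Delta>\gamma$. By taking $d$ large and $\Delta_0$ small, we may therefore assume that $a$ exceeds any given constant. We may also assume $n\ge d^{6K+6}$, since otherwise storing all cells takes only $d^{O(K)}$ bits.

With $T_J$ the Chebyshev polynomial, define
$$F(x)=\frac{1-T_J(1-2x/z)}{2x/a},\qquad\ell_q=f_q\cdot F(Z_q)^k\in\mathcal V_K.$$
The polynomial $F$ has degree $J-1$. It satisfies $F(0)=1$ and $0\le F(x)\le\min\{1,a/x\}$ on $[0,z]$. Put $u=2K^2/z=2k^2/a\le1$. By (T4) and Taylor expansion,
$$|F(x)^k-1|\le u\min\{e^x,(1+x)^K\}\qquad\text{for all }x\ge0.$$
Let $\ell_q^+=\ell_q1[Z_q>z]$. With (4), these bounds give three facts, all trivial when $f_q=0$.

1. $\|\ell_q-f_q\|\le Cu\le\gamma$.
2. $|\ell_q-\ell_q^+|\le(1+\lambda_0+a)^k\le B:=(2a)^k$ everywhere, and $B\Delta\le\gamma$.
3. $|\ell_q^+|\le d^{3K}$. Since $|\ell_q|\le Ce^{2Z_q}$, also $\|\ell_q^+\|^2\le C\sum_{j>z}(e^4\lambda_0)^j/j!\le d^{-4}$.

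There are at most $e^{d^2}$ rounded boxes. By Bernstein's inequality and Fact 3,
$$\mathbb E\max_q|\mathbb G_{D^0}\ell_q^+|\le C\big(d^{-1}+d^{3K+2}/\sqrt n\big)\le\gamma.$$

**Training.** Let $R=\dim\mathcal V_K$, and let $y(D')$ list $\mathbb G_{D'}\phi$ over an orthonormal basis of $\mathcal V_K$. Given $D$, find a dataset $D^*$ of size $n$ that minimizes
$$\Pi(D')=\frac{2B\,d_H(D,D')}{\sqrt n}+\max_q|\mathbb G_{D'}\ell_q^+|+\frac{\gamma|y(D')|}{\sqrt R}.$$
The minimum exists because $\Pi$ takes finitely many values. We have $\mathbb E\Pi(D^*)\le\mathbb E\Pi(D^0)\le4\gamma$, so $\mathbb E|y(D^*)|\le4\sqrt R$. Encode $y(D^*)$ by Lemma B.1. Answer with the resulting estimate of $\mathbb G_{D^*}\ell_q$, or with 0 on overflow.

**Accuracy.** By Fact 2 and the triangle inequality for $d_H$,
$$|\mathbb G_{D^*}\ell_q-\mathbb G_{D^0}\ell_q|\le\Pi(D^*)+\Pi(D^0),$$
which has mean at most $8\gamma$. By (5) and Fact 1, $\mathbb E|\mathbb G_{D^0}(\ell_q-1_q)|\le\eta_{k+1}+5\gamma$. Also $\mathbb E|\mathbb G_{D^0}1_q-\mathbb G_D1_q|\le\Delta\le\gamma$. Rounding adds at most $\gamma\|\ell_q\|\le2\gamma$, and overflow adds at most $\gamma+\Delta\le2\gamma$. The total is at most $\eta_{k+1}+18\gamma<\eta$.

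**Space.** The size is $O(R)=d^{O(K)}$. If $\Delta\le\gamma(2z)^{-k}$, then $K=k$ and the size is $O((d\log d)^k)$. Theorem 4.1 gives the matching lower bound in that case. ∎

#### D.4.2 Lower Bound

We show that there are constants $c,K_0>0$ with the following property for large $d$ and $\Delta\le1$:
$$K_0\le K\le c\,\Delta^{1/(2k)}\sqrt\Lambda\ \text{ and }\ n\ge d^K\quad\Longrightarrow\quad\Sigma>d^{K/10}.\tag{9}$$
To deduce the theorem, take $K=\lfloor\min\{c\Delta^{1/(2k)}\sqrt\Lambda,\log_dn\}\rfloor$. Use (9) if $K\ge K_0$. Otherwise use the bound $\Sigma=\Omega(d)$ from Theorem 4.1.

The plan is to hide a parameter $\theta$ in a small shift. An accurate small model would estimate $\theta$ better than its information about $\theta$ allows.

Let $\gamma=(\eta_k-\eta)/6$, and let $\lambda$ attain $v_k$. Fix constants $A>M>0$ with $(1-M/A)(1-e^{-M^2/2})\ge1-\gamma$.

**Queries.** Put $w=\lfloor\sqrt d\rfloor$ and $\alpha=1-e^{-\lambda/w}$. The query $q$ requires $x_i\ge\alpha$ on a uniformly random set $T$ of $w$ attributes. Let $Z=Z_q$ count the violations. By Lemma 3.2, there is a constant $k_1\ge k$ such that, for large $d$,
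$$\|1_q^{>k_1}\|\le\gamma,\qquad\sigma:=\|1_q^{\le k_1}-1_q^{<k}\|\ge\sqrt{v_k}-\gamma.$$
Let $\omega=(1_q^{\le k_1}-1_q^{<k})/\sigma$. By symmetry, $\omega$ is a function of $Z$. It has norm one and is orthogonal to all polynomials in $Z$ of degree below $k$. By (1), $|\omega|\le d^{k_1}$. Set $K_0=20(k_1+1)$.

**A Small Shift that Imitates $\omega$.** Now let $z=\lfloor\Lambda/20\rfloor$ and $u=2K^2/z$. For small $c$ we have $u\le1$.

Let $P$ have degree at most $K$, with $|P|\le1$ on $\{0,\dots,z\}$. By (T4), its maximum modulus $M_P$ on $[0,z]$ satisfies $M_P\le1+uM_P/2$, so $M_P\le2$ (Ehlich and Zeller, 1964). Hence, for all $x\ge0$, $P(x)$ differs from its Taylor polynomial of degree $k-1$ at zero by at most $2u^ke^x$. It follows that
$$|\mathbb E\,\omega P(Z)|\le2u^k\|e^Z\|\le Cu^k.$$
By the Hahn–Banach theorem, there are weights $a_0,\dots,a_z$ with $\sum_j|a_j|\le Cu^k$ and
$$\sum_ja_jP(j)=\mathbb E\,\omega P(Z)\qquad\text{whenever }\deg P\le K.$$
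Define $\nu=a_j/\mathbb P[Z=j]$ on $\{Z=j\}$ for $j\le z$, and $\nu=0$ elsewhere. Then $\mathbb E_U\nu=0$. For small $c$,
$$A\|\nu\|_1\le\gamma\Delta.\tag{10}$$
For $j\le z$ we have $\mathbb P[Z=j]\ge e^{-\lambda}(\lambda/2z)^z\ge e^{-\lambda}d^{-1/20}$. Thus $|\nu|\le Cd^{1/20}$.

Put $h_q=\nu-\omega$. For $|\theta|\le A$, define $Q_{\theta,q}$ and $P_{\theta,q}$ by the densities
$$1+\theta\nu/\sqrt n\qquad\text{and}\qquad1+\theta h_q/\sqrt n,$$
respectively. Both densities are $1+o(1)$ uniformly. By (10), data drawn from $Q_{\theta,q}$ has shift at most $\Delta/\sqrt n$.

**Near Orthogonality.** Let $\phi_S$ be the product over $i\in S$ of the standardized indicators $1[x_i<\alpha]$. By symmetry,
$$h_q=\sum_jb_j\sum_{S\subseteq T,\,|S|=j}\phi_S.$$
The inner sum is a polynomial of degree $j$ in $Z$, so $b_j=0$ for $j\le K$. For two independent queries with $r=|T\cap T'|$, this gives
$$0\le\theta^2\langle h_q,h_{q'}\rangle=\theta^2\sum_{j>K}b_j^2\binom rj\le A^2\|h_q\|^2(r/w)^{K+1}\le r\,(r/w)^K.$$
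The last step uses $A^2\|h_q\|^2=O(d^{1/10})\le w$.

Also $\mathbb P[r\ge j]\le\binom wj(w/d)^j\le1/j!$, so $\mathbb Ee^{2r}=O(1)$. Since $K\le\sqrt\Lambda$, the parameters of Lemma C.2 for the family $\theta h_q$ satisfy
$$\zeta\le w^{-K}(K+1)!\ \mathbb Ee^{2r}\le d^{-K/3},\qquad b=O(d^{k_1}/\sqrt n)\le d^{-K/3}.\tag{11}$$

**A Small Model Estimates $\theta$.** Suppose that (9) fails along a sequence with $d\to\infty$. All $o(1)$ terms below are uniform in $q$ and in $|\theta|\le A$.

Let $y=(\mathbb G\phi_S)_{|S|\le k_1}\in\mathbb R^R$, where $d\le R\le(1+d)^{k_1}$. Append $y$ to the model, with each coordinate rounded to the nearest multiple of $1/R$ in $[-R,R]$. The resulting string $W^+$ has at most $2d^{K/10}$ bits. Under each of $U$, $P_{\theta,q}$ and $Q_{\theta,q}$, we have $\mathbb E|y|^2\le2R+A^2$. So the rounding error has norm at most $R^{-1/2}$ with probability $1-o(1)$.

Consequently, $W^+$ and $q$ determine $\mathbb G\omega$ and $\mathbb G1_q^{\le k_1}$ up to errors that vanish in probability. Call these approximations $\hat\omega$ and $\hat\ell$. Let $\hat g$ be the model's estimate of $\mathbb G1_q$, and define
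$$\hat\theta=(\hat\ell-\hat g)/\sigma,\quad\text{clipped to }[-A,A].$$

Under $Q_{\theta,q}$, the variable $\mathbb G(1_q^{\le k_1}-1_q)$ has variance at most $2\gamma^2$. Its mean is $\theta\sigma-\theta\langle\nu,1_q\rangle$, because $\nu$ and $\omega$ agree in all degrees up to $K$. By (10) and the accuracy of the model,
$$\mathbb E_{Q_{\theta,q}}|\hat\theta-\theta|\le(\eta+3\gamma)/\sigma+o(1).\tag{12}$$

**No Such Estimate Exists.** The one-record likelihood ratio of $Q_{\theta,q}$ to $P_{\theta,q}$ is $1+\theta\xi/\sqrt n$, where
$$\xi=\frac{\omega}{1+\theta h_q/\sqrt n}=(1+o(1))\,\omega.$$
Under $P_{\theta,q}$, both $\xi$ and $\omega$ have mean zero, the latter because $\langle h_q,\omega\rangle=0$. Moreover, $\mathbb E\xi^2\to1$ and $\sup|\xi|=o(\sqrt n)$. Thus $n^{-1/2}\sum_t(\xi-\omega)(X_t)\to0$ and $n^{-1}\sum_t\xi(X_t)^2\to1$ in probability. Expanding the logarithm gives, in probability under $P_{\theta,q}^n$,
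$$\ln\frac{dQ_{\theta,q}^n}{dP_{\theta,q}^n}=\theta\hat\omega-\theta^2/2+o(1).$$

Consider
$$\Psi_\theta=|\hat\theta-\theta|\ e^{\theta\hat\omega-\theta^2/2}\ 1[\,|\hat\omega|\le A-M\,].$$
For each value of the shared randomness, this is a bounded function of $W^+$ and $q$. The likelihood expansion, followed by Lemma C.2 with (11), gives
$$\mathbb E_q\mathbb E_{Q_{\theta,q}}|\hat\theta-\theta|\ \ge\ \mathbb E_q\mathbb E_{P_{\theta,q}}\Psi_\theta-o(1)\ \ge\ \mathbb E_q\mathbb E_U\Psi_\theta-o(1).\tag{13}$$

Average (13) over $\theta$ uniform in $[-A,A]$. When $|\hat\omega|\le A-M$, restrict the integral to $|\theta-\hat\omega|\le M$. On this interval the weight is symmetric about $\hat\omega$, so the integral is smallest when $\hat\theta=\hat\omega$. Hence
$$\int_{-A}^A\Psi_\theta\,d\theta\ge e^{\hat\omega^2/2}\int_{-M}^M|x|e^{-x^2/2}dx=2(1-e^{-M^2/2})\,e^{\hat\omega^2/2}.$$
Under $U$, the variable $\hat\omega$ converges in law to $G$, by (T1). Therefore
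$$\mathbb E_U\,e^{\hat\omega^2/2}\,1[\,|\hat\omega|\le A-M\,]\to\frac{2(A-M)}{\sqrt{2\pi}}.$$
By the choice of $A$ and $M$, the average of the right side of (13) is at least $\sqrt{2/\pi}\,(1-\gamma)-o(1)$. Comparing with (12),
$$\eta+3\gamma\ge\sqrt{2/\pi}\,(1-\gamma)(\sqrt{v_k}-\gamma)\ge\eta_k-2\gamma.$$
This contradicts $\eta_k-\eta=6\gamma$, and proves (9). ∎
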